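# High-dimensional latent Gaussian count time series: A short proof of the concentration bound for autocovariances

Claude

*Autonomous unpublished manuscript*

**Abstract.** Düker, Lund and Pipiras bounded the error in estimating the autocovariances of a latent Gaussian series by the errors in the observed autocovariances and the marginal parameters. This note derives their bound from one scalar lemma and a row-sum estimate. The slope of the link function at zero correlation has rank one, so it only rescales rows and columns. Every other off-diagonal term is bounded by a product of two matrix entries, and the Cauchy–Schwarz inequality sums such terms with no loss in the dimension. The resulting inequality is deterministic and needs no smallness condition on the error in the observed autocovariances.

## 1 Introduction

*The model:* Let $\{Z_t\}$ be a stationary $d$-dimensional Gaussian series with standard normal components. Let $F_1,\dots,F_d$ be distribution functions on $\{0,1,2,\dots\}$, with $F_i$ depending on an unknown vector $\theta_i$. One observes the counts
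$$X_{i,t}=G_i(Z_{i,t}),\qquad G_i=F_i^{-1}\circ\Phi,$$
where $F_i^{-1}$ is the quantile function and $\Phi$ is the standard normal distribution function. The autocovariances of the two series satisfy $\mathbf\Gamma_X=\ell(\mathbf\Gamma_Z)$ for an entrywise link function $\ell$ determined by $\theta=(\theta_1,\dots,\theta_d)$. This suggests the estimator $\widehat{\mathbf\Gamma}_Z=\widehat\ell^{-1}(\widehat{\mathbf\Gamma}_X)$.

*Literature review:* Jia et al. (2023) developed the model for $d=1$. The high-dimensional theory is due to Düker, Lund and Pipiras (2024), cited below as DLP with the numbering of the arXiv version. Their main result, Proposition 3.1, transfers concentration of $\widehat{\mathbf\Gamma}_X$ and $\widehat\theta$ to $\widehat{\mathbf\Gamma}_Z$ in a sparse spectral norm. Its proof uses some thirty lemmas, and I know of no other proof. Kim et al. (2025) apply the result to factor models.

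Deterministic bounds with a linear and a quadratic term are known for the fixed sine link of Kendall's tau. See Theorem 2.2 of Wegkamp and Zhao (2016), Han and Liu (2017) and, for sparse norms, Barber and Kolar (2018). Fan et al. (2017) allow estimated thresholds and obtain entrywise bounds. The closest precedent for the decomposition used here is Section 3 of Mitra and Zhang (2014). They split the kernel of a rank statistic into its value at zero correlation, which factorizes, and a remainder bounded by a multiple of the correlation.

*Contributions:* This note gives a self-contained proof of DLP's proposition under the same assumptions. DLP expand the true and estimated inverse links and then bound the resulting Hadamard products separately, using further series expansions and positive semidefiniteness arguments. Here only the estimated link is inverted, and one row-sum estimate handles all remainders.

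Several ingredients come from DLP: the moment quantities, the two-sided bound on the normal density, and the separate treatment of the diagonal. The row-sum estimate is a classical argument for Hadamard products going back to Schur; see Chapter 5 of Horn and Johnson (1991).

*Organization:* Section 2 fixes the setting, Section 3 states the results, and Section 4 concludes. Appendix A proves the results and recovers DLP's explicit constant. Appendix B proves the scalar lemma.

*Notation:* We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_1$ for the $\ell_1$ norm, $\|\cdot\|_{\max}$ for the largest absolute entry, and $\|v\|_0$ for the number of nonzero entries of $v$. Gradients are taken in the marginal parameter, and $a\wedge b=\min\{a,b\}$.

## 2 Preliminaries

### 2.1 Autocovariance matrices and the link function

Fix a number of lags $L$. Let $\mathbf\Gamma_Z=(\rho_{ij})$ and $\mathbf\Gamma_X$ be the $Ld\times Ld$ covariance matrices of $L$ consecutive values of $\{Z_t\}$ and $\{X_t\}$. From now on, $i$ and $j$ index the rows of these matrices, and each index carries the marginal distribution of its component.

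Put $C_{i,n}=F_i(n)$ and $q_{i,n}=\Phi^{-1}(C_{i,n})$, so that $G_i(z)=\sum_{n\ge0}\mathbf 1\{z>q_{i,n}\}$. For standard normal variables $\xi,\zeta$ that are jointly Gaussian with correlation $u$, set
$$\ell_{ij}(u)=\operatorname{Cov}(G_i(\xi),G_j(\zeta)),\qquad -1\le u\le1.$$
This is the function that DLP write as a Hermite series. The joint density
$$\phi_u(x,y)=\frac1{2\pi\sqrt{1-u^2}}\exp\Big(-\frac{x^2-2uxy+y^2}{2(1-u^2)}\Big)$$
satisfies $\partial_u\phi_u=\partial_x\partial_y\phi_u$ (Plackett, 1954). Integrating over a quadrant gives $\operatorname{Cov}(\mathbf 1\{\xi>x\},\mathbf 1\{\zeta>y\})=\int_0^u\phi_v(x,y)\,dv$. By monotone convergence,
$$\ell_{ij}(u)=\int_0^u\sum_{m,n\ge0}\phi_v(q_{i,m},q_{j,n})\,dv. \tag{2.1}$$
Here and below, terms with an infinite threshold are zero. Formula (2.1) is the integrated form of Proposition 2.1 in DLP. It shows that $\ell_{ij}$ is strictly increasing when both marginals are nondegenerate.

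### 2.2 The estimator and its error

Let $\widehat\theta_i$ take values in a closed box of admissible parameters containing $\theta_i$. A hat on a function of $\theta$ means evaluation at $\widehat\theta$. Let $\widehat{\mathbf\Gamma}_X$ be any symmetric estimator with nonnegative diagonal, such as the sample autocovariance matrix.

Let $\widehat g_{ij}$ be the inverse of $\widehat\ell_{ij}$, extended by $-1$ and $1$ to the left and right of its domain. The estimator of $\mathbf\Gamma_Z$ is
$$\widehat{\mathbf\Gamma}_Z=(\widehat\rho_{ij}),\qquad \widehat\rho_{ij}=\widehat g_{ij}(\widehat{\mathbf\Gamma}_{X,ij}).$$

For an integer $s\ge1$ and a symmetric matrix $N$, define
$$\|N\|_s=\sup\{|v^\top Nv|:\|v\|\le1,\ \|v\|_0\le2s\}=\max_{|J|\le2s}\|N_{J\times J}\|. \tag{2.2}$$
This is the spectral norm when $2s\ge Ld$. The two input errors are
$$e_X=\|\widehat{\mathbf\Gamma}_X-\mathbf\Gamma_X\|_s,\qquad e_\theta=\|\widehat\theta-\theta\|_{\max}.$$

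### 2.3 Assumptions

The assumptions are those of DLP. Each $C_{i,n}$ is differentiable in $\theta_i$, and M.2–M.4 hold uniformly in a neighborhood of each admissible parameter.

**Assumption M.1.** For some $c_Z\in(0,1)$, $|\rho_{ij}|<c_Z$ whenever $i\ne j$.

**Assumption M.2.** For some $p>2$, $\mathrm E|X_{i,t}|^p$ is bounded.

**Assumption M.3.** The sum $\sum_n(1-C_{i,n})^{-1/2}\|\nabla C_{i,n}\|_1$ is bounded.

**Assumption M.4.** For some $n$, $C_{i,n}$ is bounded away from zero.

### 2.4 Moments

With $\psi_v(x)=(2\pi)^{-1/2}e^{-x^2/(2v)}$, put
$$m_i^{(k)}(v)=\sum_n\psi_v(q_{i,n})|q_{i,n}|^k,\qquad \mu_i^{(k)}(v)=\sum_n\psi_v(q_{i,n})|q_{i,n}|^k\|\nabla q_{i,n}\|_1.$$
Both increase with $v$. By Hölder's inequality, each is largest at an endpoint when $k$ ranges over an interval.

Fix $\varepsilon>0$, and let $\Theta_i$ be the box of admissible parameters within $\varepsilon$ of $\theta_i$ in the maximum norm. Taking suprema over $i$ and over $\Theta_i$, define for $0\le c<1$
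$$M=\sup\max_{k=0,3}m_i^{(k)}(1+c_Z),\qquad \mu=\sup\max_{k=0,3}\mu_i^{(k)}(1+c_Z),$$
$$M_1(c)=\sup\frac1{m_i^{(0)}(1-c)^2},\qquad M_2(c)=\sup\max_{k=0,2}\frac{m_i^{(k)}(1+c)^2}{m_i^{(0)}(1-c)^4}.$$
These are the quantities (2.14)–(2.15) of DLP, except that their $M_2$ has $1/(1-c)$ in place of $1+c$. Theirs is at least as large, so all bounds below also hold with it.

Finally, let $V$ be the smallest common Lipschitz constant, in the maximum norm, of the variances $\ell_{ii}(1)$ as functions on $\Theta_i$.

**Remark 2.1.** As in DLP, a bound with an infinite constant is trivially true. Finiteness can be checked as follows, for $v<2$.

- By M.2, Markov's inequality and compactness, $1-C_{i,n}=O((n+1)^{-p})$ on $\Theta_i$. Mills' ratio gives $\psi_v(x)|x|^k=O((1-\Phi(x))^{1/2})$ on $\mathbb R$. Hence $m_i^{(k)}(v)$ is bounded on $\Theta_i$.
- Since $2n+1=O((1-C_{i,n})^{-1/2})$, M.3 makes the moments $\sum_n(1-C_{i,n})$ and $\sum_n(2n+1)(1-C_{i,n})$ Lipschitz. Hence $V<\infty$.
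- By continuity and compactness, $M_1(c)$ and $M_2(c)$ are finite for all $c<1$ unless some $\Theta_i$ contains a degenerate marginal. In that case $M_1\equiv\infty$.
- If the finite thresholds are bounded below on $\Theta_i$, Mills' ratio bounds $\mu_i^{(k)}(v)$ by a multiple of the sum in M.3. This applies whenever the support does not vary over $\Theta_i$.

## 3 Concentration inequalities for the latent autocovariances

Let $\kappa=\|\mathbf\Gamma_Z\|_s\ge1$. Following DLP, set
$$R=\Big(8\pi M_1(0)+\frac{24\pi M_2(c_Z)}{(1-c_Z^2)^2}\Big)\kappa,\qquad S=\frac{12M\mu\kappa}{(1-c_Z^2)^{7/2}},\qquad T(c)=\frac{6M_1(c)M_2(c)}{1-c^2}.$$
Also put $c_*=(1+c_Z)/2$, $\eta=(c_*-c_Z)/M_1(c_*)$, and
$$T_*=\max\{T(c_*),\,6/\eta^2\},\qquad D_*=2M_1(1/2)^{1/2}\max\{V,1\}.$$

**Proposition 3.1.** *Assume M.1–M.4. If $e_\theta\le\varepsilon$, then, with $w=e_X+Se_\theta$,*
$$\|\widehat{\mathbf\Gamma}_Z-\mathbf\Gamma_Z\|_s\le\sqrt{2\pi M_1(1/2)}\,(e_X+Ve_\theta)+\frac R{12}\,w+\frac{T_*}3\,w^2. \tag{3.1}$$
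*If the off-diagonal entries of $\mathbf\Gamma_Z$ and $\widehat{\mathbf\Gamma}_Z$ lie in $[-c,c]$ for some $c<1$, then $T_*$ may be replaced by $T(c)$.*

The concentration inequality of DLP follows.

**Corollary 3.1.** *Assume M.1–M.4, and let $Q_*=4\max\{D_*,4R,T_*\}\max\{S^2,1\}$. For all $\delta,\widetilde\delta,\varepsilon,\widetilde\varepsilon>0$,*
$$
\begin{aligned}
\mathrm P\big[\|\widehat{\mathbf\Gamma}_Z-\mathbf\Gamma_Z\|_s>Q_*\delta\big]\le{}&\mathrm P[e_X>\delta\wedge\widetilde\delta]+\mathrm P[e_X^2>\delta]\\
&+\mathrm P[e_\theta>\delta\wedge\varepsilon\wedge\widetilde\varepsilon]+\mathrm P[e_\theta^2>\delta].
\end{aligned}\tag{3.2}
$$

The constant $Q_*$ does not depend on $\delta$, $\widetilde\delta$ or $\widetilde\varepsilon$. It depends on $d$, $L$ and $s$ only through $\kappa$, $c_Z$ and the quantities of Section 2.4. DLP allow an unspecified absolute factor on the right of (3.2), which here equals one. Section A.2 gives the result with their printed constant.

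## 4 Conclusions

The transfer of concentration from the counts to the latent series is a deterministic perturbation bound. Apart from scalar derivative estimates, it needs only the factorization of $\ell'_{ij}(0)$. No property of the sampling scheme enters, so (3.1) also covers robust or regularized estimators of $\mathbf\Gamma_X$ that are symmetric with nonnegative diagonal. DLP's application to vector autoregressions requires separate tail bounds for $e_X$ and $e_\theta$ and is not revisited here.

## Appendix A: Proofs of the main results

### A.1 Roadmap

Step 1 converts the error in the link into an additive error in $\widehat{\mathbf\Gamma}_X$. Step 2 inverts the estimated link entry by entry. Step 3 sums the remainders along rows.

Besides submultiplicativity of the spectral norm, we use three facts. For a symmetric matrix $N$ and a correlation matrix $\Gamma$,
$$\|N\|\le\max_i\sum_j|N_{ij}|,\qquad \sum_jN_{ij}^2\le\|N\|^2,\qquad \sum_j\Gamma_{ij}^2\le\|\Gamma\|. \tag{A.1}$$
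The first is the row-sum bound for eigenvalues. The other two are the diagonal entries of $N^2\preceq\|N\|^2I$ and $\Gamma^2\preceq\|\Gamma\|\Gamma$.

### A.2 The statement with DLP's explicit constant

Proposition A.1 of DLP states (3.2) with $Q_*$ replaced by
$$Q=4\max\{D,4R,2U,T(c(\widetilde\delta))\}\max\{S^2,1\}$$
for some $c(\widetilde\delta)\in(0,1)$. Here $U\ge0$ is another value of $T$, which we do not need, and
$$D=2M_1(1/2)^{1/2}\max\{3\Delta,1\},\qquad \Delta=\sup\sum_n n\|\nabla C_{i,n}\|_1.$$
Part (i) below is their statement. Part (ii) treats the particular $c(\widetilde\delta)$ used in their proof, which exists only for small enough $\widetilde\delta$.

**Corollary A.1.** *Assume M.1–M.4.*

*(i) There is $c(\widetilde\delta)\in(0,1)$, depending only on $c_Z$ and the quantities of Section 2.4, for which (3.2) holds with $Q$ in place of $Q_*$.*

*(ii) Suppose that $|\widehat g_{ij}(\sigma)|\le c(\widetilde\delta)<1$ whenever $i\ne j$ and $|\sigma-\mathbf\Gamma_{X,ij}|\le\widetilde\delta$, for all parameter values in the boxes $\Theta_i,\Theta_j$. Then (3.2) holds with $Q$ for this $c(\widetilde\delta)$, once $3\Delta$ is replaced by $V$.*

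**Remark A.1.** The replacement in (ii) repairs a slip. Lemma D.12 of DLP uses $3\Delta$ as a Lipschitz constant for the variance, but Bernoulli marginals have $\Delta=0$ and a nonconstant variance. No replacement is needed when $V\le\max\{3\Delta,1\}$. This includes Bernoulli and Poisson marginals parametrized by their means.

### A.3 Proofs

**Proof of Proposition 3.1:** We may assume that the constants are finite. By (2.2), it suffices to fix a set of at most $2s$ indices, restrict every matrix to it, and bound the spectral norm. The restricted $\mathbf\Gamma_Z$ is a correlation matrix with eigenvalues in $[0,\kappa]$, so $\|\mathbf\Gamma_Z-I\|\le\kappa$.

Put $a_i=m_i^{(0)}(1)$, $A=\operatorname{diag}(a_i)$ and $H=\widehat{\mathbf\Gamma}_Z-\mathbf\Gamma_Z$. The labels (a)–(d) refer to Lemma B.1.

*Step 1: The error in the link.* Let $B_{ij}=\widehat\ell_{ij}(\rho_{ij})-\ell_{ij}(\rho_{ij})$ for $i\ne j$, and let $B_{ii}=0$. By (a), (c) and Taylor's formula at zero,
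$$|B_{ij}-(\widehat a_i\widehat a_j-a_ia_j)\rho_{ij}|\le\frac{10M\mu e_\theta}{(1-c_Z^2)^{7/2}}\,\rho_{ij}^2,\qquad i\ne j.$$
The linear terms form the matrix
$$(\widehat A-A)(\mathbf\Gamma_Z-I)\widehat A+A(\mathbf\Gamma_Z-I)(\widehat A-A),$$
whose norm is at most $2M\mu\kappa e_\theta$ by (a). By (A.1), the remainder has norm at most $10(1-c_Z^2)^{-7/2}M\mu\kappa e_\theta$. Hence $\|B\|\le Se_\theta$.

The symmetric matrix $W=\widehat{\mathbf\Gamma}_X-\mathbf\Gamma_X-B$ therefore satisfies
$$\|W\|\le w,\qquad \widehat\rho_{ij}=\widehat g_{ij}\big(\widehat\ell_{ij}(\rho_{ij})+W_{ij}\big)\quad\text{for } i\ne j.$$

*Step 2: Inverting one entry.* We claim that, for $i\ne j$,
$$\Big|H_{ij}-\frac{W_{ij}}{\widehat\ell_{ij}'(\rho_{ij})}\Big|\le\frac{T_*}3W_{ij}^2. \tag{A.2}$$

Suppose first that $\rho_{ij},\widehat\rho_{ij}\in[-c,c]$ with $c<1$. Multiplying the two bounds in (b) gives
$$\big|\widehat g_{ij}''(\widehat\ell_{ij}(u))\big|=\frac{|\widehat\ell_{ij}''(u)|}{\widehat\ell_{ij}'(u)^3}\le\frac23T(c),\qquad |u|\le c.$$
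Taylor's formula then gives (A.2) with $T(c)$ in place of $T_*$. This covers the case $|\widehat\rho_{ij}|\le c_*$, and it accounts for the last sentence of the proposition.

If instead $|\widehat\rho_{ij}|>c_*$, then $|W_{ij}|\ge\eta$, because $\widehat\ell'_{ij}\ge1/M_1(c_*)$ on $[-c_*,c_*]$. The numbers $H_{ij}$ and $W_{ij}$ have the same sign, and $M_1(c_*)\le1/\eta$. So the left side of (A.2) is at most $\max\{2,|W_{ij}|/\eta\}\le2W_{ij}^2/\eta^2$. This proves the claim.

By (b), the function $1/\widehat\ell'_{ij}$ is Lipschitz on $[-c_Z,c_Z]$ with constant $K=4(1-c_Z^2)^{-3/2}M_2(c_Z)$. Its value at zero is $1/(\widehat a_i\widehat a_j)$. Thus (A.2) yields
$$\Big|H_{ij}-\frac{W_{ij}}{\widehat a_i\widehat a_j}\Big|\le K|\rho_{ij}||W_{ij}|+\frac{T_*}3W_{ij}^2,\qquad i\ne j. \tag{A.3}$$

On the diagonal, $\widehat\rho_{ii}\in[0,1]$ because $\widehat{\mathbf\Gamma}_{X,ii}\ge0$. Either $H_{ii}=0$, or
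$$\widehat\ell_{ii}(1)-\widehat\ell_{ii}(\widehat\rho_{ii})=\widehat\ell_{ii}(1)-\widehat{\mathbf\Gamma}_{X,ii}\le Ve_\theta+e_X.$$
In both cases, (d) gives
$$|H_{ii}|\le\sqrt{2\pi M_1(1/2)}\,(e_X+Ve_\theta). \tag{A.4}$$

*Step 3: Summing the rows.* By (a), the matrix $\widehat A^{-1}W\widehat A^{-1}$ has norm at most $M_1(0)w$. The same bound holds for the absolute values of its diagonal entries. By (A.1) and the Cauchy–Schwarz inequality,
$$\sum_j|\rho_{ij}||W_{ij}|\le\sqrt\kappa\,w,\qquad \sum_jW_{ij}^2\le w^2.$$
Apply the row-sum bound to $H-\widehat A^{-1}W\widehat A^{-1}$, using (A.3), and then the triangle inequality. This gives
$$\|H\|\le\max_i|H_{ii}|+\big(2M_1(0)+K\sqrt\kappa\big)w+\frac{T_*}3w^2.$$
Since $2M_1(0)+K\sqrt\kappa\le R/12$, inequality (3.1) follows from (A.4). ∎

**Proof of Corollary 3.1:** Outside the four events on the right of (3.2), we have $e_\theta\le\varepsilon$ and $e_X,e_\theta\le\delta\wedge\sqrt\delta$. With $\lambda=\max\{S^2,1\}$, this gives $w\le2\lambda\delta$ and $w^2\le4\lambda\delta$. The right side of (3.1) is then at most
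$$\Big(\sqrt{2\pi}\,D_*+\frac{4R}{24}+\frac43T_*\Big)\lambda\delta\le Q_*\delta,$$
because $\sqrt{2\pi}+\frac1{24}+\frac43<4$. A union bound finishes the proof. ∎

**Proof of Corollary A.1:** (i) If $M_1\equiv\infty$, then $Q=\infty$. Otherwise $D_*$ and $T_*$ are finite by Remark 2.1. Define $c=c(\widetilde\delta)\in[c_*,1)$ by
$$1-c^2=(1-c_*^2)\,T(c_*)/\max\{D_*,T_*\}.$$
Since $M_1$ and $M_2$ are nondecreasing, $T(c)\ge\max\{D_*,T_*\}$. Hence $Q\ge Q_*$.

(ii) Outside the four events in (3.2), we also have $\|\widehat{\mathbf\Gamma}_X-\mathbf\Gamma_X\|_{\max}\le e_X\le\widetilde\delta$. The hypothesis, applied at $\widehat\theta$ and at $\theta$, places all off-diagonal $\widehat\rho_{ij}$ and $\rho_{ij}$ in $[-c(\widetilde\delta),c(\widetilde\delta)]$. By the last sentence of Proposition 3.1, the proof of Corollary 3.1 applies with $T(c(\widetilde\delta))$ in place of $T_*$. ∎

## Appendix B: A technical lemma and its proof

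**Lemma B.1.** *Assume M.2 and $e_\theta\le\varepsilon$, and suppose that the quantities of Section 2.4 are finite. Put $a_i=m_i^{(0)}(1)$. Then $\ell_{ij}$ and $\widehat\ell_{ij}$ are twice continuously differentiable on $(-1,1)$, and the following hold.*

*(a) We have $\ell_{ij}(0)=0$, $\ell'_{ij}(0)=a_ia_j$ and $M_1(0)^{-1/2}\le a_i\le M$, and likewise with hats. Moreover, $|\widehat a_i-a_i|\le\mu e_\theta$.*

*(b) For $|u|\le c<1$,*
$$\frac1{\widehat\ell'_{ij}(u)}\le(1-u^2)^{1/2}M_1(c),\qquad \frac{|\widehat\ell''_{ij}(u)|}{\widehat\ell'_{ij}(u)^2}\le\frac{4M_2(c)}{(1-u^2)^{3/2}}.$$

*(c) For $|u|\le c_Z$, we have $|\widehat\ell''_{ij}(u)-\ell''_{ij}(u)|\le20(1-c_Z^2)^{-7/2}M\mu e_\theta$.*

*(d) For $0\le u<1$, we have $\widehat\ell'_{ii}(u)\ge(2\pi M_1(1/2))^{-1/2}$.*

**Proof:** Let $r=|u|\le c$. Since $2|xy|\le x^2+y^2$,
$$\psi_{1-c}(x)\psi_{1-c}(y)\le\sqrt{1-u^2}\,\phi_u(x,y)\le\psi_{1+c}(x)\psi_{1+c}(y). \tag{B.1}$$
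Differentiation gives
$$\partial_u\phi_u=\frac{p_2\,\phi_u}{(1-u^2)^2},\qquad \partial_x\partial_u\phi_u=\frac{p_3\,\phi_u}{(1-u^2)^3}, \tag{B.2}$$
where
$$p_2=(x-uy)(y-ux)+u(1-u^2),\qquad p_3=(1-u^2)\partial_xp_2-(x-uy)p_2.$$
These are polynomials in $(x,y)$ of degrees two and three. The absolute values of their coefficients sum to at most
$$(1+r)^2+r(1-r^2)\le4\qquad\text{and}\qquad(1-r^2)(1+r)^2+4(1+r)\le10,$$
respectively. Both inequalities follow from $(1+r)^2\le2(1+r^2)$.

Now evaluate at $(x,y)=(q_{i,m},q_{j,n})$ and sum over $m,n$. After (B.1) is applied, the sum for each monomial factors into two moments. These are finite by Remark 2.1, so (2.1) may be differentiated twice term by term. At every parameter value in the boxes $\Theta_i,\Theta_j$, we obtain
$$\ell'_{ij}(u)\ge\frac{m_i^{(0)}(1-c)\,m_j^{(0)}(1-c)}{(1-u^2)^{1/2}},\qquad |\ell''_{ij}(u)|\le\frac{4\max_{k,l\le2}m_i^{(k)}(1+c)\,m_j^{(l)}(1+c)}{(1-u^2)^{5/2}}.$$
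This proves (b).

The first sentence of (a) follows from (2.1), the identity $\phi_0(x,y)=\psi_1(x)\psi_1(y)$ and the definitions. For (d), keep only the terms $m=n$ in the series for $\widehat\ell'_{ii}$, and use $\phi_u(x,x)\ge\psi_{1/2}(x)/\sqrt{2\pi}$ for $u\ge0$.

For the two remaining bounds, move the parameter along $\theta+\tau(\widehat\theta-\theta)$, $0\le\tau\le1$. This segment stays in the boxes, and a finite threshold $q_{i,n}$ moves with speed at most $e_\theta\|\nabla q_{i,n}\|_1$. Consider the series
$$a_i=\sum_n\psi_1(q_{i,n}),\qquad \ell''_{ij}(u)=\sum_{m,n}\partial_u\phi_u(q_{i,m},q_{j,n}).$$
Each term is continuous in $\tau$, vanishes where one of its thresholds is infinite, and is differentiable elsewhere. Its increment is therefore bounded by the integral of its absolute derivative over the set where its thresholds are finite.

For $a_i$, the absolute derivatives sum to at most $\mu_i^{(1)}(1)e_\theta\le\mu e_\theta$. For $\ell''_{ij}(u)$, apply (B.1) and (B.2) with $c=c_Z$. The derivatives through the first argument sum in absolute value to at most
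$$\frac{10\,e_\theta}{(1-u^2)^{7/2}}\max_{k,l\le3}\mu_i^{(k)}(1+c_Z)\,m_j^{(l)}(1+c_Z)\le\frac{10M\mu e_\theta}{(1-c_Z^2)^{7/2}}.$$
By symmetry, the same bound holds for the second argument. Integrating over $\tau$ completes (a) and proves (c). ∎

## References

Barber, R. F. and Kolar, M. (2018). ROCKET: Robust confidence intervals via Kendall's tau for transelliptical graphical models. *Annals of Statistics* 46, 3422–3450.

Düker, M.-C., Lund, R. and Pipiras, V. (2024). High-dimensional latent Gaussian count time series: Concentration results for autocovariances and applications. *Electronic Journal of Statistics* 18, 5484–5562. arXiv:2301.00491.

Fan, J., Liu, H., Ning, Y. and Zou, H. (2017). High dimensional semiparametric latent graphical model for mixed data. *Journal of the Royal Statistical Society, Series B* 79, 405–421.

Han, F. and Liu, H. (2017). Statistical analysis of latent generalized correlation matrix estimation in transelliptical distribution. *Bernoulli* 23, 23–57.

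Horn, R. A. and Johnson, C. R. (1991). *Topics in Matrix Analysis*. Cambridge University Press.

Jia, Y., Kechagias, S., Livsey, J., Lund, R. and Pipiras, V. (2023). Latent Gaussian count time series. *Journal of the American Statistical Association* 118, 596–606.

Kim, Y., Düker, M.-C., Fisher, Z. F. and Pipiras, V. (2025). Latent Gaussian dynamic factor modeling and forecasting for multivariate count time series. *Journal of Time Series Analysis*. doi:10.1111/jtsa.70016.

Mitra, R. and Zhang, C.-H. (2014). Multivariate analysis of nonparametric estimates of large correlation matrices. arXiv:1403.6195.

Plackett, R. L. (1954). A reduction formula for normal multivariate integrals. *Biometrika* 41, 351–360.

Wegkamp, M. and Zhao, Y. (2016). Adaptive estimation of the copula correlation matrix for semiparametric elliptical copulas. *Bernoulli* 22, 1184–1226.
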